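# The Price of Online Swap-Agnostic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Hypothesis-swap regret lets the comparator change with the value of the forecast. For squared loss and binary outcomes, a recent reduction reaches average swap regret $\epsilon$ in about $\epsilon^{-1/2}$ times as many rounds as ordinary online regression. That factor is necessary for specially built classes. This leaves open whether standard nonparametric classes pay the same price, or any price at all.

We prove a lower bound for every class that is convex, contains the constants, and is closed under $h\mapsto1-h$. If its fat-shattering dimension is $\Omega(\gamma^{-p})$, its minimax expected swap regret is at least $T^{(3p+1)/(3p+6)-o(1)}$ for $0<p<2$ and $T^{1-1/(p+\theta)-o(1)}$ for $p\ge2$. Both bounds polynomially exceed the regression rate at sequential-entropy exponent $p$. The absolute constant $\theta$ is defined by an extremal problem about random orderings. We show $2/5\le\theta<1/2$, but do not know its exact value.

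For Lipschitz functions on $[0,1]^D$ with $D\ge3$, we prove a matching upper bound. The minimax expected swap regret is

$$T^{1-1/(D+\theta)+o(1)}.$$

For Lipschitz functions in every dimension, including one and two, our upper bound improves polynomially on the earlier reduction. The forecaster comes from the minimax theorem and is not claimed to be efficient.

## 1 Introduction

A user of a forecast can read its value before deciding which model should replace it. Swap-agnostic learning asks that no such user gain much (Gopalan et al., 2023). For forecasts $v_t$, contexts $x_t$, and outcomes $y_t$, the online benchmark is

$$\mathrm{SwapReg}_T(\mathcal H)=\sup_{\phi:[0,1]\to\mathcal H}\sum_{t=1}^T\big[(v_t-y_t)^2-(\phi(v_t)(x_t)-y_t)^2\big].\tag{1}$$

The basic question is how much harder this is than competing with one hypothesis.

Following Garg et al. (2024), Luo et al. (2025), and Okoroafor (2026), Dewasurendra (2026) answers this question for the worst class of a given size. For sequential entropy $O(\gamma^{-p})$, put

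$$\rho=\max\{p,\,1+p/2\}.$$

Up to logarithms, ordinary regression reaches average regret $\epsilon$ in $\epsilon^{-\rho}$ rounds (Rakhlin and Sridharan, 2014). Dewasurendra's reduction reaches average swap regret $\epsilon$ in $\epsilon^{-\rho-1/2}$ rounds, and some classes require that many.

In those hard classes, the context supplies a baseline forecast that the hypotheses can follow at no cost in capacity. The construction therefore does not determine the price for a class given in advance, even for Lipschitz functions.

**Contributions.** All results concern squared loss, binary outcomes, and expected regret.

- Swapping has a polynomial price for every convex, reflection-closed class that contains the constants and has the same positive fat-shattering and sequential-entropy exponent (Theorem 7). This includes Hölder balls of every smoothness and dimension. For $p\ge2$, the number of rounds grows by a factor of at least $\epsilon^{-\theta+o(1)}$. The adversary is oblivious, and the difficulty comes from a drifting base rate.

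- For Lipschitz functions on a metric space of dimension $p\ge9/4$, this factor is also sufficient (Theorem 6). This gives the minimax exponent on $[0,1]^D$ for all $D\ge3$. For Lipschitz classes with smaller $p$, the price exponent lies strictly between $0$ and $1/2$, but our bounds do not match.

- The constant $\theta$ comes from a problem with no contexts, labels, or hypotheses. A Cauchy-tailed random walk gives $\theta\ge2/5$, and a theorem of Dagan et al. (2025) gives $\theta<1/2$. In dimension three, the swap-regret exponent therefore lies in $[12/17,5/7)$. The regression exponent is $2/3$.

## 2 Setup and Closest Guarantees

In round $t$, the adversary reveals $x_t\in\mathcal X$ and the forecaster announces a distribution $\psi_t$ on $[0,1]$. The adversary then fixes $y_t\in\{0,1\}$. Finally, $v_t\sim\psi_t$ is drawn and both values become public. Let $\mathcal V_T(\mathcal H)$ be the minimax expectation of (1). A comparator that predicts $v+g$ in place of $v$ gains

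$$2(y-v)g-g^2.\tag{2}$$

A class $\mathcal H\subseteq[0,1]^{\mathcal X}$ is *regular* if it is convex, contains every constant in $[0,1]$, and is closed under $h\mapsto1-h$. Its fat-shattering dimension $\mathrm{fat}_\gamma(\mathcal H)$ is the largest number of points $x_j$, with thresholds $b_j$, such that every sign vector $\sigma$ has an $h\in\mathcal H$ satisfying $\sigma_j(h(x_j)-b_j)\ge\gamma$ for all $j$.

For a metric space $\mathcal X$, let $\mathrm{Lip}(\mathcal X)$ be the 1-Lipschitz functions into $[0,1]$. This class is regular. The space has *dimension* $p$ if its $r$-covering number is $\Theta(r^{-p})$ for $0<r\le1$. We write $\Gamma_n=\{0,1/n,\dots,1\}$.

**Table 1:** Exponents $\chi$ for which regret is $T^{1-1/\chi+o(1)}$. Average regret $\epsilon$ then takes about $\epsilon^{-\chi}$ rounds.

| Guarantee | $0<p\le2$ | $p\ge9/4$ |
|---|---|---|
| Ordinary regression | $1+p/2$ | $p$ |
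| Swap upper bound, Dewasurendra (2026) | $3/2+p/2$ | $p+1/2$ |
| This work, upper, Lipschitz classes | $1+\frac p2+\frac{p+2\theta}{2p+2}$ | $p+\theta$ |
| This work, lower, all regular classes | $6/5+3p/5$ | $p+\theta$ |

### 2.1 Where the price comes from

Each forecast value gives the comparator another chance to fit label noise. The relevant resource is therefore the number of values that the forecaster uses on the same contexts.

A fixed grid needs $\epsilon^{-1/2}$ values to make squared bias at most $\epsilon$. An adaptive forecaster can use fewer, because it can incur bias now and cancel it later. Positive bias at $v$ can be cancelled only if some later mean falls below $v$. The adversary obstructs cancellation by keeping it plausible, at every step, that all later means lie on either chosen side of the current one. The exponent $\theta$ measures how long this can continue.

### 2.2 Relation to sequential calibration

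Qiao and Valiant (2021) introduced the sign-preservation game and its product construction to prove calibration lower bounds. Dagan et al. (2025) added an oblivious adversary with two-sided preservation probabilities. They also used a variant of the game to break the $T^{2/3}$ calibration barrier. We borrow their dyadic scales and their rule of cancelling old bias before creating new bias. The minimax passage to known means follows Hart (2025). Huang et al. (2026) also refine a forecast grid adaptively.

Later work on context-free $\ell_1$ calibration gives efficient algorithms (Zhang, 2026), explicit exponents (Dai and Fishelson, 2026), and matching bounds (*Optimal Sequential Calibration*, 2026). These results do not control context-dependent comparators.

Our lower bound first forces accurate forecasts and then exploits noise, as do Collina et al. (2026). Their contexts reveal the mean. Ours do not, so accuracy must be forced through the order in which the means arrive. Our noise-fitting selector adapts the nearest-anchor selector of Dewasurendra (2026).

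## 3 The Persistence Exponent

Let $c_1,\dots,c_S$ be distinct elements of $[n]$. Let $E_i^+$ be the event that all entries after $c_i$ are larger than $c_i$, and $E_i^-$ the event that they are all smaller. Both hold when $i=S$.

**Definition 1 (Persistent sequence).** *A random sequence of distinct elements of $[n]$, with random length $S$, is $(n,\alpha)$-persistent if each of $E_i^+$ and $E_i^-$ has conditional probability at least $\alpha$ given any possible prefix $c_1,\dots,c_i$. Define*

$$\theta=\sup\frac{\log\mathbb ES}{\log(n^2/\alpha)},\tag{3}$$

*where the supremum ranges over all such sequences with $n\ge2$ and $0<\alpha\le1$.*

Thus every persistent sequence has $\mathbb ES\le(n^2/\alpha)^\theta$. Since $S\le n$, we have $\theta\le1/2$.

Truncation preserves persistence. So does deleting entries by a rule that depends only on the prefix, by the tower property. Conditioning on $S\ge1$ preserves persistence and does not decrease $\mathbb ES$.

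**Lemma 2 (Nesting).** *Fix an almost surely nonempty $(n_0,\alpha_0)$-persistent sequence with mean length $s_0>1$. For every $k\ge1$, there is an $(n_0^k,\alpha_0^k)$-persistent sequence such that:*

1. *$\mathbb ES\ge\frac34s_0^k$, and $S\le s$ for a deterministic integer $s=\Theta(s_0^k)$.*
2. *For every integer $c$, the word $(\operatorname{sign}(c_i-c))_i$ has at most $kn_0$ maximal constant runs.*

**Proposition 3 (Range of the exponent).** *For arbitrarily large $n$, there are $(n,\Omega(n^{-1/2}))$-persistent sequences with mean length $\Omega(n/\log n)$. Moreover, $2/5\le\theta<1/2$.*

Appendix A proves both statements. The forecaster uses the following dual form of (3).

**Lemma 4 (Fractional labels).** *For every $n\ge1$ and $\alpha\in(0,1]$, there is a deterministic rule that assigns a probability vector $(\lambda_i^+,\lambda_i^-,\lambda_i^0)$ to each prefix $c_1,\dots,c_i$ so that every sequence of distinct elements of $[n]$ satisfies*

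$$\sum_i\left[\lambda_i^0+\frac{\lambda_i^+\mathbf 1\{E_i^+\}+\lambda_i^-\mathbf 1\{E_i^-\}}{\alpha}\right]\le2(n^2/\alpha)^\theta.\tag{4}$$

*Proof.* Consider the finite game in which one player chooses a sequence and the other chooses a label in $\{+,-,0\}$ for every prefix. The cost is the left side of (4).

Fix a distribution over sequences, and let $a_i$ be the smaller of the conditional probabilities of $E_i^+$ and $E_i^-$ given the prefix. The entries with $a_i\ge x$ form an $(n,x)$-persistent sequence. Hence the best response costs

$$\mathbb E\sum_i\min\{1,a_i/\alpha\}=\frac1\alpha\int_0^\alpha\mathbb E\,\#\{i:a_i\ge x\}\,dx\le\frac{(n^2/\alpha)^\theta}{1-\theta}\le2(n^2/\alpha)^\theta.$$

The minimax theorem gives a mixed labeling with this guarantee against every sequence. Its marginal label probabilities satisfy (4) by linearity. □

## 4 Forecasting with Few Values

We first suppose that the forecaster sees the mean $q_t\in[0,1]$ before choosing $\psi_t$. Fix $\epsilon\le1/4$ and a budget of $M$ rounds. Put

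$$K=\epsilon^{-\theta},\qquad W=\lceil\log_2(1/\epsilon)\rceil,$$

and choose $L\in[K,\epsilon^{-1/2}]$. Let $n_-$ and $n_+$ be the largest powers of two not exceeding $L$ and $\epsilon^{-1/2}$, respectively. The *scales* are $n_-,2n_-,\dots,n_+$, and there are at most $W$ of them. Scale $n$ divides $[0,1]$ into $n$ equal intervals.

**Algorithm.** There are $W$ stages, indexed by $\ell=0,\dots,W-1$. At each stage and scale, every interval has a *tank* of capacity

$$h_\ell=\frac{2^{-\ell}M}{4KW}$$

and two *accounts*. The plus account forecasts the interval's left endpoint, and the minus account forecasts its right endpoint. Tank levels never fall.

For each stage, scale $n$, and height $\omega\in(0,h_\ell]$, list the intervals in the order in which their tanks reach height $\omega$. Label this list by Lemma 4 with $\alpha=\epsilon n^2$. The labels are piecewise constant in $\omega$.

In round $t$, let $\tilde q_t$ be the midpoint of the scale-$n_+$ interval containing $q_t$. Assigning mass $b$ to an account with forecast $v$ adds $b(\tilde q_t-v)$ to its *balance*. Distribute one unit of mass as follows.

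1. **Cancel.** While mass remains and some account has a balance of sign opposite to $\tilde q_t-v$, assign mass to it until the balance vanishes or the mass runs out.
2. **Pour.** The remaining mass enters stage $0$. Mass entering a stage is poured into the scale-$n_-$ tank whose interval contains $\tilde q_t$. Overflow passes to the corresponding tank at the next scale. Overflow from the finest scale forecasts $\tilde q_t$.
3. **Split.** Mass that settles at height $\omega$ is divided according to its interval's label in the list for that height. The fractions $\lambda^+$ and $\lambda^-$ go to the two accounts, and the fraction $\lambda^0$ enters the next stage. Mass leaving the last stage forecasts a nearest point of $\Gamma_{n_-}$.

Let $\psi_t(v)$ be the total mass that forecasts $v$. Define

$$N_v=\sum_t\psi_t(v),\qquad B_v=\sum_t\psi_t(v)(q_t-v),$$

and use the convention $0/0=0$.

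**Lemma 5 (Few-value calibration).** *For every sequence of at most $M$ means,*

$$\sum_v\frac{B_v^2}{N_v}\le6\epsilon M,\qquad\sum_{t,v}\psi_t(v)|q_t-v|\le\frac{5M}{L}.\tag{5}$$

*All forecasts lie in $\Gamma_{2n_+}$. Only $O(KW^3)$ values outside $\Gamma_{n_-}$ ever receive positive mass.*

*Proof.* The right side of (4) equals $2K$ for every list. Integrating over heights and summing over scales shows that stage $\ell$ passes on mass at most $2KWh_\ell=2^{-\ell-1}M$. Thus stage $\ell$ receives mass at most $2^{-\ell}M$, and at most $\epsilon M$ leaves the last stage.

At each stage and scale, at most $4KW$ tanks can therefore fill. An interval beyond the coarsest scale is used only after its parent fills. A midpoint is forecast only after its finest interval fills. This proves the count.

Mass not used for cancellation forecasts within $1/n_-$ of $\tilde q_t$. The mass-weighted distance used for cancellation equals the total absolute balance cancelled, which is at most the total created. Rounding adds at most $1/(2n_+)$ per round. The second sum in (5) is thus at most $2.5M/n_-\le5M/L$.

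For the first bound, consider a plus account at scale $n$, and mass deposited in it from height $\omega$. Suppose an interval to its left later joins the list for that height. In that round, $\tilde q_t$ is below the account's forecast and the cancellation step finishes with mass to spare. The account's balance is therefore zero in that round.

Consequently, the final balance is at most $P/n$, where $P$ is the mass deposited by list entries for which $E^+$ holds at the end. The account's total mass is at least $P$, so its squared balance divided by its mass is at most $P/n^2$. Minus accounts are symmetric. By (4), these quantities sum at one stage and scale to at most

$$n^{-2}\cdot\epsilon n^2\cdot2Kh_\ell=\frac{2^{-\ell}\epsilon M}{2W}.$$

All accounts together contribute at most $\epsilon M$. Mass leaving the last stage contributes at most another $\epsilon M$, and midpoint forecasts have zero bias relative to $\tilde q_t$. Merge contributions with the same forecast using

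$$\frac{(\sum_jb_j)^2}{\sum_jm_j}\le\sum_j\frac{b_j^2}{m_j}.\tag{6}$$

Since $|q_t-\tilde q_t|\le\sqrt\epsilon$, the first sum in (5) is at most $2(2\epsilon M)+2\epsilon M$. □

**Theorem 6 (Lipschitz upper bound).** *Suppose $\mathcal X$ has $r$-covering number $O(r^{-p})$ for $0<r\le1$, where $p>0$. Define*

$$\theta_p=\begin{cases}\theta,&p\ge9/4,\\[2pt](p+2\theta)/(2p+2),&p<9/4.\end{cases}$$

*Then $\theta_p<1/2$ and*

$$\mathcal V_T(\mathrm{Lip}(\mathcal X))=O\big(T^{1-1/(\rho+\theta_p)}\log^5T\big).$$

The minimax theorem allows us to assume that the means are known. We then run the algorithm separately on regions of radius about $\epsilon L$. The first bound in (5) controls a comparator's constant part on each region. Its remaining variation is $O(\epsilon L)$, and the second bound makes the bias from that variation $O(\epsilon T)$. Chaining controls the noise in terms of the number of values actually used. Appendix B gives the full proof.

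## 5 Matching Lower Bounds

**Theorem 7 (Every regular class pays).** *Let $\mathcal H$ be regular, and suppose $\mathrm{fat}_\gamma(\mathcal H)\ge a\gamma^{-p}$ for some $a,p>0$ and all sufficiently small $\gamma$. Then*

$$\mathcal V_T(\mathcal H)\ge\begin{cases}T^{(3p+1)/(3p+6)-o(1)},&0<p<2,\\[2pt]T^{1-1/(p+\theta)-o(1)},&p\ge2.\end{cases}$$

*An oblivious adversary attains these bounds.*

**The adversary.** Take an $(n,\alpha)$-persistent sequence from Lemma 2, with length bound $s$ and run bound $R=kn_0$. Put $w=1/(2n)$. Divide $[1/4,3/4)$ into half-open bins $J_1,\dots,J_n$ of width $w$, and set $J_0=[0,1/4)$ and $J_{n+1}=[3/4,1]$.

Fix contexts $\bar x_0,\dots,\bar x_d$ and an integer $m\ge1$ with $dms\le T$. Epoch $i\le S$ presents each of $\bar x_1,\dots,\bar x_d$ exactly $m$ times. Its labels are independent Bernoulli variables whose mean $q_t$ is the midpoint of $J_{c_i}$. Call these $A=dmS$ rounds *active*.

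Draw an independent fair sign $\zeta$. Every remaining round has context $\bar x_0$ and label $(1+\zeta)/2$.

An active round is *off-bin* if $v_t$ and $q_t$ lie in different bins. Let $U$ be the sum of $|v_t-q_t|$ over off-bin rounds. The next two lemmas handle large and small $\mathbb EU$.

**Lemma 8 (Drift forces accuracy).** *Suppose $\mathcal H$ contains the constants. Put $\Lambda=\log(n+2)$. For every forecaster and $0<u\le w/2$,*

$$\mathbb E\,\mathrm{SwapReg}_T\ge\frac\alpha2\Big[u\,\mathbb EU-2Ru^2\,\mathbb EA-R(n+2)\Lambda\Big]-1.\tag{7}$$

*Proof.* Fix a bin $J_c$, with $0\le c\le n+1$. Among rounds in the first $i$ epochs with $v_t\in J_c$, let $N_i$ be their number, $B_i$ the sum of $q_t-v_t$, and $Z_i$ the sum of $y_t-q_t$. Define

$$G_i^\pm=(\pm2uB_i-2u^2N_i-\Lambda)_+.$$

*The selector.* On bins with $G_S^\zeta>0$, replace $v$ by the constant $v+\zeta u$. Elsewhere, keep $v$. The top bin is never shifted up and the bottom bin is never shifted down. Hence these constants lie in $[0,1]$, and every inactive round has nonnegative gain.

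By (2), the active gain on a shifted bin is

$$G_S^\zeta+2u\zeta Z_S+u^2N_S+\Lambda.$$

Condition on $\zeta$ and the sequence of bins. Hoeffding's lemma makes $\exp(-4u\zeta Z-2u^2N)$ a supermartingale, so

$$\mathbb E(-2u\zeta Z_S-u^2N_S-\Lambda)_+\le e^{-2\Lambda}/2.$$

The sign $\zeta$ is independent of the active rounds. Summing over bins gives

$$\mathbb E\,\mathrm{SwapReg}_T\ge\frac12\sum_c\mathbb E[G_S^++G_S^-]-1.\tag{8}$$

*Persistence of gains.* Write $\Delta_i$ for the increment during epoch $i$. If $c_i<c$, then $\Delta_iG^+\le0$. If $c_i>c$, each forecast in $J_c$ has $q_t-v_t\ge w/2\ge u$, so $\Delta_iG^+\ge0$.

Suppose $\Delta_iG^+>0$ and $E_i^+$ holds. Then $c_i\ge c$, and all later increments are nonnegative. Applying this observation to the first such epoch gives

$$G_S^+\ge\sum_i\mathbf 1\{E_i^+\}(\Delta_iG^+)_+.$$

Given $c_1,\dots,c_i$, the transcript through epoch $i$ is independent of the rest of the sequence. Therefore

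$$\mathbb EG_S^+\ge\alpha\,\mathbb E\sum_i(\Delta_iG^+)_+\ge\frac\alpha2\,\mathbb E\sum_i|\Delta_iG^+|.\tag{9}$$

The last step uses $G_S^+\ge G_0^+=0$. The same inequality holds for $G^-$.

*Total variation.* At every epoch,

$$|G_i^+-G_i^--2uB_i|\le2u^2N_S+\Lambda.$$

During a run of epochs on one side of $c$, all increments of $B$ have the same sign. There are at most $R$ runs. If $U_c$ is the part of $U$ with $v_t\in J_c$, then

$$\sum_i\big(|\Delta_iG^+|+|\Delta_iG^-|\big)\ge2uU_c-2R(2u^2N_S+\Lambda).$$

Sum over bins and combine with (8) and (9). □

**Lemma 9 (Accuracy exposes noise).** *Suppose that for all $v\in[1/4,3/4]$ and $\sigma\in[-1,1]^{d+1}$, some $h\in\mathcal H$ satisfies $h(\bar x_j)=v+\beta\sigma_j$ for $j=0,\dots,d$. Assume $m\le n^2/64$ and $0<\beta\le1/(8\sqrt m)$. If $\mathbb EU\le w\,\mathbb EA/512$, then*

$$\mathbb E\,\mathrm{SwapReg}_T\ge\frac{\beta\,\mathbb EA}{8\sqrt m}.$$

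*Proof.* Let $Y_{ij}$ be the sum of $y_t-q_t$ over the visits to $\bar x_j$ in epoch $i$. Given the means, its second moment is at least $3m/16$, and its fourth moment is at most three times the square of its second. Hölder's inequality gives $\mathbb E|Y_{ij}|\ge\sqrt m/4$ conditionally on the means.

For $v\in J_{c_i}$, select a hypothesis with $h(\bar x_0)=v$ and

$$h(\bar x_j)=v+\beta\operatorname{sign}(Y_{ij}),\qquad j\ge1.$$

On all other bins, select the constant $v$. Inactive rounds have zero gain.

For $c\in[n]$, let $Z^{\rm out}_{cj}$ sum $y_t-q_t$ over active visits to $\bar x_j$ with $q_t\in J_c$ and $v_t\notin J_c$. Let $Z^{\rm in}_{cj}$ be the corresponding sum with $q_t\notin J_c$ and $v_t\in J_c$. By (2), the selector gains at least

$$2\beta\Bigg[\sum_{i,j}\big(|Y_{ij}|-|Z^{\rm out}_{c_ij}|-|Z^{\rm in}_{c_ij}|\big)-\sum_{t\text{ active}}|q_t-v_t|\Bigg]-\beta^2A.$$

The number $F$ of off-bin rounds is at most $2U/w$, so $\mathbb EF\le\mathbb EA/256$. Martingale orthogonality bounds both $\mathbb E\sum_{c,j}(Z^{\rm out}_{cj})^2$ and $\mathbb E\sum_{c,j}(Z^{\rm in}_{cj})^2$ by $\mathbb EF/4$. There are $A/m$ pairs $(i,j)$, and the $c_i$ are distinct. Cauchy–Schwarz therefore bounds the expected sum of the two $Z$ terms by

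$$\sqrt{\mathbb EA\,\mathbb EF/m}\le\frac{\mathbb EA}{16\sqrt m}.$$

The expected sum of $|q_t-v_t|$ is at most $w\,\mathbb EA/2+\mathbb EU\le w\,\mathbb EA$. Both $w$ and $\beta/2$ are at most $1/(16\sqrt m)$. The expected gain is thus at least

$$\frac{2\beta\,\mathbb EA}{\sqrt m}\left(\frac14-\frac3{16}\right).\qquad\square$$

*Proof of Theorem 7.* We first verify the interpolation condition of Lemma 9. Suppose $\bar x_0,\dots,\bar x_d$ are shattered at scale $2\beta$ by functions $h_\sigma$. The hypothesis $f_\sigma=(h_\sigma+1-h_{-\sigma})/2$ satisfies

$$\sigma_j(f_\sigma(\bar x_j)-1/2)\ge2\beta.$$

By the separating-hyperplane theorem, the convex hull of these value vectors contains $[1/2-2\beta,1/2+2\beta]^{d+1}$. Averaging with the constant $2v-1/2$ gives the required hypotheses.

Now fix a base sequence in Lemma 2. Implicit constants may depend on it and on $a,p$. Put

$$\epsilon=\alpha/n^2,\qquad\beta=\epsilon\sqrt m,\qquad d_k=\lfloor a(2\beta)^{-p}\rfloor-1,$$

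where $m=1$ if $p\ge2$ and $m=\lfloor n^2/64\rfloor$ otherwise. For large $k$, the size conditions of Lemma 9 hold.

Up to constant factors, $d_kms$ grows geometrically with $k$. Given large $T$, take the first large $k$ with $d_kms\ge T$, and set $d=\lfloor T/(ms)\rfloor$. Then

$$1\le d\le d_k,\qquad T=\Theta(d_kms),\qquad\mathbb EA=\Theta(T).$$

If $\mathbb EU\le w\,\mathbb EA/512$, Lemma 9 gives regret $\Omega(\epsilon T)$. Otherwise, take $u=w/(2048R)$ in Lemma 8. Since $R=O(\log n)$, the bracket in (7) is at least

$$\Omega\!\left(\frac{T}{n^2\log n}\right)-O(n\log^2n).$$

In either case, for large $T$ with $T\ge n^3\log^4n$,

$$\mathbb E\,\mathrm{SwapReg}_T\ge\Omega(\epsilon T/\log n)-1.\tag{10}$$

For $p\ge2$, choose a base whose ratio $\theta_0$ in (3) is close to $\theta$. Then $T=\Theta(\epsilon^{-p-\theta_0})=\Omega(n^4)$. Equation (10) gives regret $\Omega(T^{1-1/(p+\theta_0)}/\log T)$. Let $\theta_0$ approach $\theta$.

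For $p<2$, fix a small $\delta\in(0,p)$. Proposition 3 supplies a base with $s_0\ge n_0^{1-\delta}$ and $\alpha_0=n_0^{-1/2-\delta}$. Hence

$$\epsilon=n^{-5/2-\delta},\qquad T=\Omega(n^{3+3p/2-\delta}).$$

Equation (10) again applies. As $\delta$ decreases to zero, the resulting exponent approaches $1-5/(6+3p)=(3p+1)/(3p+6)$. □

**Corollary 10 (Minimax Lipschitz exponent).** *If $\mathcal X$ has dimension $p\ge9/4$, then*

$$\mathcal V_T(\mathrm{Lip}(\mathcal X))=T^{1-1/(p+\theta)+o(1)}.$$

*This covers Lipschitz functions on $[0,1]^D$ for $D\ge3$. It also covers Hölder functions of order $\nu\le1$ when $p=D/\nu\ge9/4$.*

*Proof.* The space contains $\Omega(\gamma^{-p})$ points at pairwise distance at least $2\gamma$. Any assignment of the values $1/2\pm\gamma$ to these points is 1-Lipschitz and extends to a member of $\mathrm{Lip}(\mathcal X)$. Apply Theorems 6 and 7. For Hölder functions, use the metric $\|x-x'\|^\nu$. □

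## 6 Discussion and Limitations

A polynomial price of swapping does not require contexts that reveal a baseline forecast. Constant comparators and a drifting mean already force many forecast values, and a rich class exploits each value separately. For $p\ge9/4$, Lipschitz classes have the smallest swap-regret exponent among regular classes with fat-shattering exponent $p$. For these classes, adaptive and oblivious adversaries yield the same exponent.

The results have four restrictions. We characterize $\theta$ by (3), but have no closed form for it. The upper bound is in expectation and gives no efficient forecaster. The Lipschitz bounds do not match for $p<9/4$, which includes the interval and the square. Finally, the lower bound uses ordinary fat-shattering, so it need not separate swap regret from external regret when sequential complexity is much larger.

## A Persistence Details

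**Proof of Lemma 2.** Depth one is the base sequence. For depth $k$, divide $[n_0^k]$ into $n_0$ consecutive blocks and draw a base sequence of blocks. In each selected block, run an independent sequence of depth $k-1$. Concatenate these sequences.

Given a prefix, the continuations of the outer sequence and the current inner sequence are independent. If both stay on the same chosen side, so does the concatenation. By induction, the result is $(n_0^k,\alpha_0^k)$-persistent.

Each block not containing $c$ contributes at most one run to $(\operatorname{sign}(c_i-c))_i$. At most one block contains $c$. Induction gives at most $kn_0$ runs.

The length is the size of generation $k$ in a Galton–Watson process with bounded offspring and mean $s_0>1$. Thus $\mathbb ES=s_0^k$ and $\mathbb ES^2\le C_0s_0^{2k}$, where $C_0$ depends only on the base. Truncate at $s=\lceil C_0s_0^k\rceil$. Since $(S-s)_+\le S^2/(4s)$, this removes at most one quarter of the expected length. □

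**Proof of Proposition 3.** Let $X_t$ be a random walk from zero whose increments equal $j$ with probability $3/(\pi^2j^2)$ for each nonzero integer $j$. On $[-\pi,\pi]$, the characteristic function of an increment is

$$1-\frac{3|\omega|}{\pi}+\frac{3\omega^2}{2\pi^2}.$$

Its absolute value is at most $1-|\omega|/(2\pi)$. Fourier inversion gives $\Pr(X_t=0)\le2/(t+1)$.

Over $s$ steps, the expected number of pairs of times at the same site is therefore $O(s\log s)$. By Markov's inequality and Cauchy–Schwarz, the walk visits $\Omega(s/\log s)$ distinct sites with probability at least $3/4$.

The probability of any jump larger than $bs$ is $O(1/b)$. After such jumps are removed, each increment has variance $O(bs)$. Kolmogorov's inequality shows that, for a sufficiently large integer constant $b$, the walk stays in $[-bs,bs]$ with probability at least $3/4$.

List the sites of $X_1,\dots,X_s$ in order of first visit, stopping before the first exit from this interval. The list uses $n=2bs+1$ possible sites and has mean length $\Omega(s/\log s)$.

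Sparre Andersen's theorem states that the first $s$ partial sums of i.i.d. symmetric continuous variables are all positive with probability $\binom{2s}{s}4^{-s}$ (Sparre Andersen, 1954). This is at least $1/(2\sqrt s)$. Perturb our increments by independent uniform variables on $(-1/s,1/s)$. If all perturbed sums are positive, all integer sums are nonnegative.

By the Markov property, after any first visit the walk therefore stays weakly on either prescribed side with probability at least $1/(2\sqrt s)$. Revisits are not listed, so the list is $(n,1/(2\sqrt s))$-persistent. Letting $s$ grow in (3) proves $\theta\ge2/5$.

For the upper bound, we use the following theorem of Dagan et al. (2025). There are constants $C,\delta>0$ such that, for every $n$, a player who sees distinct elements of $[n]$ one at a time can label each $+$ or $-$ on arrival and leave at most $Cn^{1-\delta}$ preserved labels. Here a label $\pm$ at position $i$ is preserved if $E_i^\pm$ holds. They prove this for the harder $n$-round game in which emptied cells may be reused.

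Against an $(n,\alpha)$-persistent sequence, each label is preserved with conditional probability at least $\alpha$. Thus $\alpha\,\mathbb ES\le Cn^{1-\delta}$. Together with $\mathbb ES\le n$, this gives

$$(\mathbb ES)^{2+\delta}\le Cn^2/\alpha.$$

Apply this inequality to the sequences of Lemma 2, take $k$th roots, and let $k$ grow. Every base satisfies $s_0^{2+\delta}\le n_0^2/\alpha_0$. Hence $\theta\le1/(2+\delta)<1/2$. □

## B Expanded Proof of the Lipschitz Bound

Proposition 3 gives $\theta\le\theta_p<1/2$. For large $T$, set

$$\epsilon=T^{-1/(\rho+\theta_p)},\qquad L=\epsilon^{-\theta_p},$$

so that $T=L\epsilon^{-\rho}$. Write $n_-=2^I$ and $n_+=2^J$.

For $0\le j\le J$, choose a $2^j\epsilon$-net $\mathcal N_j$ of size $O((2^j\epsilon)^{-p})$. Let $z_0(x)$ be a nearest point of $\mathcal N_0$ to $x$, and let $z_{j+1}(x)$ be a nearest point of $\mathcal N_{j+1}$ to $z_j(x)$, with fixed tie-breaking. For $i\le j$, the point $z_i(x)$ determines $z_j(x)$ and lies within $2^{j+1}\epsilon$ of it.

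**Known means.** Replacing every context by $z_0(x_t)$ changes regret by at most $2\epsilon T$. We may therefore use contexts in $\mathcal N_0$ and restrict forecasts to $\Gamma_{2n_+}$.

This is a finite zero-sum game with perfect recall, in which $v_t$ and $y_t$ are chosen simultaneously. By the minimax theorem and Kuhn's theorem, it suffices to respond to each fixed behavioral strategy of the adversary. The resulting minimax forecaster can itself be taken to be behavioral. Its announced distribution is then a function of public information and gives the adversary no additional power.

Against a fixed behavioral strategy, the conditional mean $q_t$ is known, and $y_t$ is conditionally independent of $v_t$.

Run the algorithm of Section 4 separately for each value of $z_I(x_t)$, restarting it with budgets $1,2,4,\dots$. These budgets total at most $2T$. For $z\in\mathcal N_j$, define $B^j_{v,z}$ and $N^j_{v,z}$ as in Section 4, using only rounds with $z_j(x_t)=z$. Lemma 5 and (6) give, pathwise,

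$$\sum_{v,z}\frac{(B^j_{v,z})^2}{N^j_{v,z}}\le12\epsilon T\quad(j\ge I),\qquad\sum_{t,v}\psi_t(v)|q_t-v|\le\frac{10T}{L}.\tag{11}$$

**Counting pairs.** Let $P_j$ be the largest possible number of pairs $(v,z)$ with $N^j_{v,z}>0$. Lemma 5 gives two bounds:

$$P_j=O\big(L|\mathcal N_j|+K|\mathcal N_{\min\{j,I\}}|\log^4T\big),\qquad P_j=O(\epsilon^{-1/2}|\mathcal N_j|).$$

We claim that

$$4^jP_j=O(T\log^4T)\qquad(0\le j\le J).\tag{12}$$

If $p\ge9/4$, then $L=K$ and $T=K\epsilon^{-p}$. The first bound proves (12) for $j\le I$. For $j>I$, we have $2^j>K$, and the second bound gives

$$4^jP_j=O(\epsilon^{-p-1/2}K^{2-p})=O(T).$$

The last step uses $\theta(p-1)\ge1/2$.

If $p<9/4$, the definition of $\theta_p$ gives $K(\epsilon L)^{-p}=L\epsilon^{-p/2}$. Since $2^j\epsilon\le\sqrt\epsilon$ and $K\le L$, the first bound yields

$$P_j=O\big(L(2^j\epsilon)^{-p}\log^4T\big)$$

at every scale. Now (12) follows from $4^j(2^j\epsilon)^{-p}\le\epsilon^{-\rho}$.

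**Decomposing a selector.** For $h_v=\phi(v)$, write

$$h_v(x)-v=a_{v,z_J(x)}+e_v(x),\qquad e_v(x)=h_v(x)-h_v(z_J(x)).$$

Then $|a_{v,z}|\le1$ and $|e_v|\le2\sqrt\epsilon$. Using $(a+e)^2\ge a^2/2-e^2$ in (2), the gain in one round is at most

$$\big[2(y-v)a-a^2/2\big]+2(y-v)e+4\epsilon.\tag{13}$$

The following bounds on its first two terms are uniform over selectors.

**The constant part.** Round every $a_{v,z}$ to a multiple of $1/T$, at total cost $O(1)$. For a fixed triple $(v,z,a)$, let

$$X_t=\mathbf 1\{v_t=v,\ z_J(x_t)=z\}\big[2(y_t-v)a-a^2/2\big].$$

Since $|X_t|\le5|a|/2$, the inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives

$$\log\mathbb E_te^{X_t/25}\le\frac{\mathbf 1\{z_J(x_t)=z\}\psi_t(v)}{25}\big[2a(q_t-v)-a^2/4\big].$$

Here $\mathbb E_t$ conditions on the past and $x_t$. There are polynomially many triples. By the resulting supermartingale and a union bound, with probability at least $1-1/T$ they all satisfy

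$$\sum_tX_t\le2aB^J_{v,z}-\frac{a^2N^J_{v,z}}4+O(\log T)\le\frac{4(B^J_{v,z})^2}{N^J_{v,z}}+O(\log T).$$

Pairs with $N^J_{v,z}=0$ contribute nothing. By (11) and (12), the expected contribution of the first term in (13) is

$$O(\epsilon T+P_J\log T)=O(\epsilon T\log^5T).$$

**The varying part.** Put

$$\xi_{t,v}=\mathbf 1\{v_t=v\}(y_t-v)-\psi_t(v)(q_t-v).$$

Then

$$\sum_t(y_t-v_t)e_{v_t}(x_t)=\sum_{t,v}\psi_t(v)(q_t-v)e_v(x_t)+\sum_{t,v}\xi_{t,v}e_v(x_t).\tag{14}$$

In the first sum on the right, split

$$e_v(x)=\big[h_v(x)-h_v(z_I(x))\big]+\big[h_v(z_I(x))-h_v(z_J(x))\big].$$

The first bracket has magnitude at most $2\epsilon L$, so it contributes $O(\epsilon T)$ by (11). The second depends only on $(v,z_I(x))$ and has magnitude at most $2\sqrt\epsilon$. It also contributes $O(\epsilon T)$, because (11) and Cauchy–Schwarz give $\sum_{v,z}|B^I_{v,z}|\le\sqrt{12\epsilon}\,T$.

Telescoping along the nets bounds the last sum in (14) by

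$$\sum_{j<J}2^{j+1}\epsilon\sum_{v,\,z\in\mathcal N_j}\Bigg|\sum_{t:z_j(x_t)=z}\xi_{t,v}\Bigg|.$$

At scale $j$, at most $P_j$ inner sums are nonzero. Martingale orthogonality bounds the expected sum of their squares by $T$. By Cauchy–Schwarz and (12), the display has expectation at most

$$\sum_{j<J}2^{j+1}\epsilon\sqrt{P_jT}=O(\epsilon T\log^3T).$$

Substitution in (13) gives expected swap regret $O(\epsilon T\log^5T)$, which proves Theorem 6. □
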